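\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[square,comma,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{informal}[theorem]{Informal Theorem}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\TV}{d_{TV}}
\newcommand{\hD}{\widehat{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\dist}{dist}

\title{The price of Dobrushin's condition in estimation and testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For learning a VC class, samples that satisfy Dobrushin's condition with coefficient $\alpha<1$ are known to be as good as independent samples, up to a factor $1-\alpha$. We determine what such samples are worth for estimation and testing. For every functional of the marginal distribution, the plug-in estimator with $2m/\alpha$ samples has at most twice the minimax risk with $m$ samples. So at any fixed $\alpha>0$, no method saves more than a constant factor over the empirical distribution. Our main theorem gives the dependence on $\alpha$. For every functional that is Lipschitz in total variation, and at any fixed accuracy, $m$ dependent samples are worth at most the empirical distribution of $O(m\log(1/\alpha))$ independent ones. Every label-invariant Lipschitz functional attains this bound, until $\alpha$ is so small that the sample is essentially independent. The formula $m\log(1/\alpha)$ thus joins the loss $(1-\alpha)m$ known from dependent learning to the gain $m\log m$ known from estimating the unseen. Finally, testing uniformity on $q$ symbols takes $\Theta\big((\sqrt q+\alpha q/(1-\alpha))/\ve^2\big)$ samples. For fixed $\alpha$ and $\ve$ this is the square of the independent sample size, and no task has a larger gap.
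\end{abstract}

\section{Introduction}\label{sec:intro}

Data collected on a network or over a region are rarely independent, and they have no time axis along which the dependence could be assumed to decay. \citet{DDDJ} proposed to model such data by a sample $z=(z_1,\dots,z_m)$ whose entries share a marginal $D$ and whose joint law satisfies Dobrushin's condition: the total influence of the other entries on any one entry is at most some $\alpha<1$. They showed that VC classes remain learnable at nearly the independent rate. \citet{CLW} have since found the exact sample complexity, which is the independent one divided by $1-\alpha$.

These results suggest that a weakly dependent sample can replace an independent sample of comparable size. However, they concern tasks that are solved by substituting the empirical distribution for $D$. With independent data, many tasks can be solved long before this substitution works. Uniformity on $q$ symbols can be tested from $O(\sqrt q)$ samples \citep{Pan}. The distance to uniformity can be estimated from $O(q/\log q)$ samples \citep{VV11}. A sample of size $m$ predicts the number of species in a sample of size of order $m\log m$ \citep{OSW,VV16}.

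We ask which statistical guarantees survive weak dependence. For fixed $\alpha$, the answer is that an estimation guarantee survives only if the empirical distribution already provides it. We also find how the possible gain over the empirical distribution grows as $\alpha$ tends to zero.

\subsection{Our Results}

\noindent\textbf{Setting:} We observe one sample with Dobrushin coefficient at most $\alpha$. Its marginal $D$ is an arbitrary distribution on a finite set, and its dependence structure is unknown. We want to estimate $T(D)$, where $T$ takes values in a metric space. The \emph{plug-in estimator} applies $T$ to the empirical distribution. No constant in this paper depends on the size of the domain.

\medskip
The first result, Theorem~\ref{thm:plugin}, needs no assumption on $T$.

\begin{informal}[Optimality of the Plug-in Estimator]
Whatever any estimator achieves with $m$ samples, the plug-in estimator achieves with $2m/\alpha$ samples, up to a factor $2$ in the error.
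\end{informal}

Our main result, Theorem~\ref{thm:main}, concerns functionals that are Lipschitz in total variation. These include the distance to any property and the optimal risk of any learning problem with bounded loss. It expresses the sample complexity under dependence through a quantity that involves only independent samples and only one estimator.

\begin{informal}[The Effective Sample Size is $m\log(1/\alpha)$]
Fix the accuracy, up to constant factors. Let $T$ be Lipschitz, and let $n$ be the number of i.i.d.\ samples that its plug-in estimator needs. The number $m$ of dependent samples that the best estimator needs satisfies
\[
\frac{n}{\log(1/\alpha)}\ \lesssim\ m\ \lesssim\ \frac{n}{1-\alpha}.
\]
If $T$ is invariant under relabeling of the domain, then $m\asymp n/\log(1/\alpha)$ for all $1/n\le\alpha<1$.
\end{informal}

For $\alpha\ge1/2$ the two bounds have the same order, so they settle every Lipschitz functional. The hidden factors are polynomial in the accuracy, and we do not determine the best exponents. For uniformity testing, Theorem~\ref{thm:unif} is sharp in all parameters.

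\begin{informal}[Uniformity Testing]
Testing whether $D$ is uniform on $q$ symbols or $\ve$-far from uniform takes $\Theta\big((\sqrt q+\frac{\alpha}{1-\alpha}q)/\ve^2\big)$ samples.
\end{informal}

Dependence therefore starts to matter at $\alpha\approx q^{-1/2}$. At any fixed $\alpha>0$, testing uniformity costs as much as learning $D$.

\subsection{Organization}
Section~\ref{sec:prelim} gives definitions and standard tools, and Section~\ref{sec:examples} gives examples. Section~\ref{sec:plugin} treats arbitrary functionals. The main theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:testing} compares testing from dependent and independent samples.

\subsection{Related Work}

The model is that of \citet{DDDJ}. \citet{CLW} prove that uniform convergence and agnostic learning in VC dimension $d$ take $\Theta((d+\log(1/\delta))/((1-\alpha)\ve^2))$ samples. Their lower bounds use P\'olya's urn, which we also use when $\alpha$ is large and for testing. The closest negative result that we know is due to \citet{GPSV}. They show that testing uniformity of the average of many distributions, from one independent draw of each, needs linearly many samples. In our setting all marginals are equal, and the difficulty comes from dependence, which may be arbitrarily weak.

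For independent data, the logarithmic gain over the plug-in estimator was found by \citet{VV11} and developed by \citet{JVHW}, \citet{WY}, \citet{OSW} and \citet{HO}. Our upper bound for label-invariant functionals follows their ideas. It recovers the sorted masses above a threshold, as in \citet{VV16}, by a minimum distance fit of the kind analyzed by \citet{PW}. Our lower bound starts from priors with matching moments, as in \citet{RRSS} and \citet{WY}. With independent data, the number of matched moments must grow logarithmically with the size of the problem. The new step is a construction that cancels the unmatched moments \emph{exactly} by means of weak dependence. About $\log(1/\alpha)$ moments then suffice, whatever the size of the problem.

Section~\ref{sec:plugin} reads a subsample both as a sample from $D$ and as a sample from the empirical distribution. \citet{SSSS} use this device for independent data, with subsamples much smaller than the square root of the sample size. See \citet{AL} for recent results on the approximate independence of small subsamples. Under Dobrushin's condition both readings are exact for subsamples of linear size.

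\section{Preliminaries}\label{sec:prelim}

\paragraph{Notational Conventions}
The domain $Z$ is finite, and $\Delta(Z)$ is the set of distributions on it. The empirical distribution of a sequence $z$ is $\hD_z$, and $N_a$ is the number of occurrences of $a\in Z$. The letters $c,C,C_0,\dots$ denote positive universal constants. The total mass of a measure $u$ is $|u|$. For nonzero measures $u,v$ on $Z$, the triangle inequality gives
\begin{equation}\label{eq:normalize}
\TV(u/|u|,\,v/|v|)\le\|u-v\|_1/|v|.
\end{equation}

\subsection{Weakly dependent distributions}

We use the definition of \citet{DDDJ}, with null configurations treated as in \citet{CLW}.

\begin{definition}[Dobrushin Sample]
A random $z\in Z^m$ is an \emph{$\alpha$-Dobrushin sample from $D$} if every $z_i$ has law $D$ and the following holds. There are versions $\kappa_i(\cdot\mid z_{-i})$ of the conditional laws of $z_i$ given the other entries, defined at all configurations, whose influences
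\[
A_{ij}=\max\big\{\TV\big(\kappa_i(\cdot\mid x_{-i}),\kappa_i(\cdot\mid x'_{-i})\big): x,x'\text{ differ only at }j\big\}
\]
satisfy $\sum_jA_{ij}\le\alpha$ for every $i$. Here $A_{ii}=0$.
\end{definition}

An i.i.d.\ sample is $\alpha$-Dobrushin for every $\alpha$. We always take $\alpha<1$ and write $G=\sum_{k\ge1}A^k$. The row sums of $G$ are at most $\alpha/(1-\alpha)$. The next lemma collects consequences of the comparison method of \citet{Dob}. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:basic}
Let $z\in Z^m$ be an $\alpha$-Dobrushin sample from $D$, and let $I\subseteq[m]$.
\begin{enumerate}
\item[(i)] The subsample $z_I$ is an $\alpha$-Dobrushin sample from $D$.
\item[(ii)] The laws of $z$ given any two possible values of $z_I$ have a coupling that disagrees at each $i\notin I$ with probability at most $\sum_{j\in I}G_{ij}$.
\item[(iii)] There is a coupling of $z$ with $x\sim D^m$ whose expected Hamming distance is at most $\alpha m$.
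\item[(iv)] Let $J_1,\dots,J_n$ be i.i.d.\ uniform in $[m]$, independent of $z$, and let $y_k=z_{J_k}$. There is a coupling with $x\sim D^n$ in which $\Pr[y_k\ne x_k]\le (k-1)/((1-\alpha)m)$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Poincar\'e Inequality; \citealp{Wu}]\label{thm:poincare}
For an $\alpha$-Dobrushin sample $z$ and any $f:Z^m\to\mathbb R$,
\[
(1-\alpha)\Var f(z)\le\sum_{i=1}^m\E\Var(f(z)\mid z_{-i}).
\]
\end{theorem}

A proof under exactly our definition appears within the proof of Proposition~6.1 of \citet{CLW}.

\subsection{Estimation and testing}

A \emph{functional} is a map $T$ from $\Delta(Z)$ to a metric space. It is \emph{Lipschitz} if $\dist(T(D),T(D'))\le\TV(D,D')$ for all $D,D'$. It is \emph{symmetric} if it is unchanged by permutations of $Z$. Its minimax risk and its plug-in risk are
\[
R_\alpha(m)=\inf_{\widehat T}\ \sup_{D,z}\ \E\dist(\widehat T(z),T(D)),\qquad
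\Pi_\alpha(m)=\sup_{D,z}\ \E\dist(T(\hD_z),T(D)).
\]
The suprema are over all $D\in\Delta(Z)$ and all $\alpha$-Dobrushin samples $z\in Z^m$ from $D$. The estimator $\widehat T$ may be randomized and may depend on $\alpha$. In particular, $\Pi_0(n)$ is the plug-in risk on $n$ i.i.d.\ samples.

An \emph{$(\ve,\alpha)$-tester} for a property $\mathcal P\subseteq\Delta(Z)$ receives an $\alpha$-Dobrushin sample from $D$. With probability at least $2/3$, it must accept if $D\in\mathcal P$ and reject if $\TV(D,\mathcal P)>\ve$.

\section{Motivation and examples}\label{sec:examples}

Two familiar mechanisms produce Dobrushin samples.

\paragraph{Surveying a finite population.}
Draw $y_1,\dots,y_m$ without replacement from a list $x\in Z^M$. The marginal is $\hD_x$. For $\kappa_i$ take the normalization of $u=(M\hD_x-\sum_{j\ne i}\delta_{y_j})_+$. At every configuration, $|u|\ge M-m+1$. Changing one $y_j$ adds at most one unit to $u$ and removes at most one unit. So the two normalized measures overlap in mass at least $1-1/(M-m+1)$, and each influence is at most $1/(M-m+1)$. The sample is therefore $\alpha$-Dobrushin whenever $M\ge2m/\alpha$.

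\paragraph{Copying a peer.}
Draw $Q$ from the Dirichlet distribution $\Dir(\theta D)$, and then draw $z\sim Q^m$. This is P\'olya's urn \citep{BM}. Its marginal is $D$, and
\[
\kappa_i(\cdot\mid z_{-i})=\frac{\theta D+\sum_{j\ne i}\delta_{z_j}}{\theta+m-1}.
\]
It is an $\alpha$-Dobrushin sample from $D$ whenever $\theta\ge m(1-\alpha)/\alpha$.

\paragraph{Functionals.}
The following are Lipschitz and symmetric:
\begin{itemize}
\item the distance $\TV(D,U)$ to the uniform distribution $U$;
\item the sorted vector of masses of $D$, in the metric $\TV$;
\item the \emph{$k$-coverage}, which is $1/k$ times the expected number of distinct symbols in $k$ i.i.d.\ draws from $D$.
\end{itemize}
For a hypothesis class $\mathcal H$ and a loss in $[0,1]$, let $L_D(h)$ be the expected loss of $h$. The optimal risk $\inf_{h}L_D(h)$ is Lipschitz. So is $(L_D(h))_{h\in\mathcal H}$ in the supremum norm, and its plug-in risk is the rate of uniform convergence.

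\section{Optimality of the Plug-in Estimator for Dobrushin Dependent Data}\label{sec:plugin}

\begin{theorem}\label{thm:plugin}
Let $0<\alpha<1$ and $M\ge2m/\alpha$.
\begin{enumerate}
\item[(a)] Every functional satisfies $R_\alpha(M)\le\Pi_\alpha(M)\le2R_\alpha(m)$.
\item[(b)] If $\mathcal P$ has an $(\ve,\alpha)$-tester with $m$ samples, then $\Pr[\TV(\hD_z,\mathcal P)>\ve]\le1/2$ for every $\alpha$-Dobrushin sample $z\in Z^M$ from a member of $\mathcal P$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z\in Z^M$ be an $\alpha$-Dobrushin sample from $D$. Choose an independent uniform injection $\pi:[m]\to[M]$ and set $y=(z_{\pi(1)},\dots,z_{\pi(m)})$. Given $\pi$, the sequence $y$ is an $\alpha$-Dobrushin sample from $D$, by Lemma~\ref{lem:basic}(i). Given $z$, it is an $\alpha$-Dobrushin sample from $\hD_z$, by Section~\ref{sec:examples}.

An estimator with worst-case risk $R$, applied to $y$, is therefore at expected distance at most $R$ from both $T(D)$ and $T(\hD_z)$. The triangle inequality gives (a). If $D\in\mathcal P$, a tester rejects $y$ with probability at most $1/3$ and at least $\frac23\Pr[\TV(\hD_z,\mathcal P)>\ve]$. This gives (b).
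\end{proof}

For example, independence of the two coordinates of a distribution on $[k]^2$ can be tested from $O(k)$ i.i.d.\ samples \citep{ADK}. Take $M=\lfloor k^2/10\rfloor$ i.i.d.\ uniform points. With high probability, their empirical distribution has marginals within $o(1)$ of uniform. A product distribution within $1/4$ of it would then be within $1/2+o(1)$ of $U$. This is impossible, because the empirical distribution is $0.9$-far from $U$. By (b), a $(1/4,\alpha)$-tester for independence needs $\Omega(\alpha k^2)$ samples.

\section{The Effective Sample Size for Lipschitz Functionals}\label{sec:main}

Theorem~\ref{thm:plugin} leaves room for a gain of order $1/\alpha$ over the empirical distribution, and Section~\ref{sec:testing} shows that a tester can realize it. For Lipschitz functionals the largest gain is exponentially smaller.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following hold for every Lipschitz functional $T$, all $0<\alpha<1$, all $0<\ve\le1/2$ and all $m,n\ge1$.
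\begin{enumerate}
\item[(a)] If $n\ge C\ve^{-3}\,m\log(1/\alpha)$, then $\Pi_0(n)\le4R_\alpha(m)+C\ve$.
\item[(b)] If $n\le\ve(1-\alpha)m$, then $R_\alpha(m)\le\Pi_\alpha(m)\le2\Pi_0(n)+\ve$.
\item[(c)] If $T$ is symmetric and $n\le C^{-1}\ve^{3}\,m\min\{\log(1/\alpha),\log(2n)\}$, then $R_\alpha(m)\le2\Pi_0(n)+C\ve$.
\end{enumerate}
\end{theorem}

Let $m_T(\ve,\alpha)$ be the least $m$ with $R_\alpha(m)\le\ve$. Let $n_T(\ve)$ be the least $n$ such that $\Pi_0(n')\le\ve$ for all $n'\ge n$. Parts (a) and (c) give the following.

\begin{corollary}[Sample Complexity of Symmetric Functionals]
If $T$ is Lipschitz and symmetric, $\ve\le1/2$ and $1/n_T(c\ve)\le\alpha<1$, then
\[
c\,\ve^{3}\,\frac{n_T(C\ve)-1}{\log(1/\alpha)}\ \le\ m_T(\ve,\alpha)\ \le\ C\ve^{-3}\,\frac{n_T(c\ve)}{\log(1/\alpha)}.
\]
The lower bound holds for every Lipschitz $T$ and every $0<\alpha<1$.
\end{corollary}

The upper bound needs symmetry. For $T(D)=D$, even independent data allow only a constant gain over the plug-in estimator.

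\begin{corollary}
Fix a sufficiently small accuracy, and let $q,k,d\ge4$.
\begin{enumerate}
\item For $|Z|=q$ and $1/q\le\alpha<1$, estimating the distance to uniformity, or the sorted masses, takes $\Theta(q/\log(1/\alpha))$ samples.
\item For $|Z|\ge4k$ and $1/k\le\alpha<1$, estimating the $k$-coverage takes $\Theta(k/\log(1/\alpha))$ samples.
\item For every binary class of VC dimension $d$, estimating the optimal 0/1 risk takes $\Omega(d/\log(1/\alpha))$ samples.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to bound $\Pi_0$. In 1, $\Pi_0(n)\le\sqrt{q/n}$, and $D=U$ gives $\Pi_0(\lfloor q/2\rfloor)\ge1/2$.

In 2, an expected fraction at most $k/n$ of $k$ draws from $n$ sample points repeats an earlier index. So the bias is at most $k/n$. Bounded differences then give $\Pi_0(n)\le k/n+n^{-1/2}$. The $k$-coverage of $U$ is at least $7/8$, so $\Pi_0(\lfloor k/2\rfloor)\ge3/8$.

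In 3, take uniform features on a shattered set and independent fair labels. The optimal risk is $1/2$. With $\lfloor d/4\rfloor$ samples, fitting the first occurrence of each feature has expected empirical risk at most $1/8$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{sec:proofs}

Section~\ref{sec:sources} gives a way to build Dobrushin samples. Section~\ref{sec:lower} uses it to prove part (a) for $\alpha\le1/2$, which is the main step. Section~\ref{sec:easy} proves the rest of (a) and part (b). Section~\ref{sec:upper} proves part (c).

\subsection{Preliminaries: samples built from nearly Poisson counts}\label{sec:sources}

The \emph{rate} of a positive probability mass function $\nu$ on $\{0,1,2,\dots\}$ is $\rho(k)=(k+1)\nu(k+1)/\nu(k)$. The rate of $\Poi(\lambda)$ is constantly $\lambda$. Call $\nu$ \emph{$(\lambda,\zeta,\eta)$-Poisson} if it is log-concave and, for all $k$,
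\[
|\rho(k)-\lambda|\le\zeta\lambda,\qquad|\rho(k+1)-\rho(k)|\le\eta .
\]

We use the integer-valued form of a theorem of \citet{Efron}: if $Y_1,\dots,Y_s$ are independent and log-concave, and $f$ is nondecreasing in each argument, then $\E[f(Y)\mid\sum_uY_u=k]$ is nondecreasing in $k$.

\begin{lemma}\label{lem:sources}
Consider finitely many \emph{sources}. Source $u$ has a label $a_u\in Z$ and a weight $\lambda_u>0$, and emits $Y_u$ copies of its label. Suppose that the $Y_u$ are independent and $(\lambda_u,\zeta,\eta)$-Poisson, with $\zeta\le1/3$. Put $\Lambda=\sum_u\lambda_u\delta_{a_u}$. Condition on $\sum_uY_u=m'$, and list the emitted points in uniformly random order. The influences of the resulting sample have row sums at most $3\eta m'/|\Lambda|$. Its common marginal is within $\zeta$ of $\Lambda/|\Lambda|$ in total variation.
\end{lemma}

\begin{proof}
Let $X_a=\sum_{u:a_u=a}Y_u$, with law $\nu_a$ and rate $\rho_a$. Set $\rho_a=0$ if no source has label $a$. By the definition of the rate $\rho_u$ of $Y_u$, we have $\E[Y_u;X_a=k+1]=\E[\rho_u(Y_u);X_a=k]$. Summing over the sources with label $a$ gives
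\[
\rho_a(k)=\E\Big[\sum_{u:a_u=a}\rho_u(Y_u)\ \Big|\ X_a=k\Big].
\]
Hence $|\rho_a(k)-\Lambda(a)|\le\zeta\Lambda(a)$. Both functions $\sum_{u:a_u=a}(\eta Y_u\pm\rho_u(Y_u))$ are nondecreasing in each argument. So Efron's theorem gives $|\rho_a(k+1)-\rho_a(k)|\le\eta$.

A list with counts $(N_a)$ has probability proportional to $\prod_aN_a!\,\nu_a(N_a)$. We may therefore take $\kappa_i(a\mid z_{-i})$ proportional to $\rho_a(k_a)$, where $k_a$ counts $a$ in $z_{-i}$. The vector $(\rho_a(k_a))_a$ has mass at least $2|\Lambda|/3$. Changing one entry of $z_{-i}$ moves it by at most $2\eta$ in $\ell_1$. By \eqref{eq:normalize}, each influence is at most $3\eta/|\Lambda|$. By \eqref{eq:normalize} again, every $\kappa_i(\cdot\mid z_{-i})$ is within $\zeta$ of $\Lambda/|\Lambda|$. The marginal is an average of these laws.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a) for $\alpha\le1/2$}\label{sec:lower}

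Fix $D$, and let $y\sim D^n$. We construct two random collections of sources that emit data with exactly the same law. In one the marginal is close to $D$, and in the other it is close to $\hD_y$. There are three steps.
\begin{enumerate}
\item We add sources of small total weight so that the first $20L$ moments of the weights agree, where $L\approx\log(1/(\ve\alpha))$.
\item We cancel the remaining discrepancy using \emph{decoy} sources, whose counts are very slightly non-Poisson.
\item We apply an estimator to the common data, and conclude that $T(\hD_y)$ is close to $T(D)$.
\end{enumerate}
Set
\[
L=\Big\lceil\log\frac1{\ve\alpha}\Big\rceil+2,\qquad\lambda_1=\frac{\ve}{800L},\qquad M=n\lambda_1,\qquad\gamma=\frac{\ve\alpha}{200L}.
\]
We have $4\le L=O(\ve^{-1}\log(1/\alpha))$. So the hypothesis on $n$, with $C$ large, gives $M\ge2m/\ve$ and $n\ge4/\ve^2$.

\begin{lemma}[Matching Moments]\label{lem:moments}
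There are finitely supported measures $\sigma_0,\sigma_1\ge0$ on $[0,L]$, with $|\sigma_0|+|\sigma_1|\le\ve$, such that
\[
\beta_0=\delta_0+\sigma_0\qquad\text{and}\qquad\beta_1=\delta_{\lambda_1}+\sigma_1
\]
give the same integral to every polynomial of degree at most $20L$.
\end{lemma}

\begin{proof}
For such a polynomial $p$, Markov's inequality for derivatives gives $\|p'\|_\infty\le2(20L)^2L^{-1}\|p\|_\infty$ on $[0,L]$. So the linear functional $p\mapsto p(\lambda_1)-p(0)$ has norm at most $\ve$. By the Hahn--Banach and Carath\'eodory theorems, it is represented by a finitely supported signed measure of total variation norm at most $\ve$. Let $\sigma_0$ and $\sigma_1$ be its positive and negative parts.
\end{proof}

The remaining discrepancy is, with $0^0=1$,
\[
w(k)=\frac1{k!}\int e^{-\lambda}\lambda^{k-1}\,d(\beta_1-\beta_0)(\lambda)\quad(k\ge1),\qquad w(0)=-\sum_{k\ge1}w(k).
\]

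\begin{lemma}[Decoys]\label{lem:decoy}
Let $\nu_1=\Poi(4L)$ and $\nu_0=\nu_1+(4L/\ve)w$. Then $\nu_0$ is a probability mass function, and it is $(4L,2\gamma,16L\gamma)$-Poisson.
\end{lemma}

\begin{proof}
Expand $e^{-\lambda}$ in the definition of $w(k)$. Monomials of degree at most $20L$ contribute zero. For $j>20L$ we have $\lambda^j\le2^{-20L}(2L)^j$ on $[0,L]$. Since $|\beta_0|+|\beta_1|\le3$,
\[
|w(k)|\le3\cdot2^{-20L}e^{2L}\frac{(2L)^{k-1}}{k!}\quad(k\ge1),\qquad
|w(0)|\le3\cdot2^{-20L}\frac{e^{4L}}{2L}.
\]
Write $\nu_0(k)=\nu_1(k)(1+r(k))$. For all $k\ge0$, these bounds and the choice of $L$ give
\[
|r(k)|\le\frac6\ve\,2^{-20L}e^{8L}\,2^{-k}\le\frac6\ve\,e^{-5L}\,2^{-k}\le\gamma2^{-k}.
\]
So $\nu_0$ is positive. It sums to one because $w$ sums to zero. Its rate is
\[
\rho(k)=4L\,\frac{1+r(k+1)}{1+r(k)}\in[4L(1-2\gamma),\,4L(1+2\gamma)],
\]
which gives both bounds on the rate. Finally,
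\[
\frac{\rho(k+1)}{\rho(k)}=\frac{(1+r(k+2))(1+r(k))}{(1+r(k+1))^2}\le1+3\gamma2^{-k}\le\frac{k+2}{k+1}.
\]
Thus $\nu_0(k+1)/\nu_0(k)=\rho(k)/(k+1)$ is nonincreasing, which is log-concavity.
\end{proof}

\paragraph{The two worlds.}
For $h\in\{0,1\}$, world $h$ has the following independent groups of sources.
\begin{itemize}
\item An atom of $\beta_h$ with mass $b$ at a point $\lambda>0$ gives $\Poi(Mb/\lambda)$ sources. Each has weight $\lambda$, an independent label from $D$, and count law $\Poi(\lambda)$.
\item An atom of $\beta_h$ with mass $b$ at $0$ gives one source for each $a$ in the support of $D$. It has label $a$, weight $MbD(a)$, and a Poisson count with that mean.
\item There are $\Poi(M\ve/(4L))$ decoys. Each has weight $4L$, an independent label from $D$, and count law $\nu_h$.
\end{itemize}

Regard the output of a source of the first or third kind as one cluster. Regard each point emitted by a source of the second kind as a cluster of size one. By Poisson thinning, the numbers of clusters of size $k\ge1$ and label $a$ are independent Poisson variables with means
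\[
MD(a)\left(\frac1{k!}\int e^{-\lambda}\lambda^{k-1}\,d\beta_h(\lambda)+\frac{\ve}{4L}\,\nu_h(k)\right).
\]
By the definition of $\nu_0$, these means do not depend on $h$. The randomly ordered list $z$ of all emitted points therefore has the same law in both worlds. Let $m'$ be its length.

Let $\Lambda_h$ be the weight measure of world $h$, as in Lemma~\ref{lem:sources}. The term $\delta_0$ of $\beta_0$ contributes $MD$ to $\Lambda_0$. The term $\delta_{\lambda_1}$ of $\beta_1$ gives $n'\sim\Poi(n)$ sources of weight $M/n$. Take their labels to be the first $n'$ terms of an i.i.d.\ sequence from $D$, and let $y$ be its first $n$ terms. In either world, all other sources have expected total weight at most $2\ve M$. Put $D_0=D$ and $D_1=\hD_y$. Since $\E|n'-n|\le\sqrt n\le\ve n$,
\begin{equation}\label{eq:close}
\E\|\Lambda_h-MD_h\|_1\le3\ve M\qquad(h=0,1).
\end{equation}
Let $\omega_h$ record the sources of world $h$, without their counts, together with $D_h$. Place both worlds on one probability space with a common $z$, by drawing $\omega_0$ and $\omega_1$ independently given $z$.

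\paragraph{Applying the estimator.}
Let $\mathcal G_h$ be the event that $|\Lambda_h|\ge M/2$ and $m\le m'\le M/\ve$. World $0$ shows that $m'$ stochastically dominates $\Poi(M)$, so $\Pr[m'<m]\le4/M\le2\ve$. World $1$ shows that $\E m'\le2M$, so $\Pr[m'>M/\ve]\le2\ve$. We always have $|\Lambda_0|\ge M$, and $\Pr[|\Lambda_1|<M/2]\le\Pr[n'<n/2]\le4/n\le\ve$. Hence $\mathcal G_0\cap\mathcal G_1$ fails with probability at most $5\ve$.

Condition on values of $\omega_h$ and $m'$ for which $\mathcal G_h$ holds. By Lemmas~\ref{lem:sources} and~\ref{lem:decoy}, $z$ is a Dobrushin sample with coefficient at most
\[
3\cdot16L\gamma\cdot\frac{M/\ve}{M/2}=\frac{96}{200}\,\alpha\le\alpha.
\]
Its marginal is within $2\gamma\le\ve$ of $\Lambda_h/|\Lambda_h|$. By Lemma~\ref{lem:basic}(i), the same holds for its first $m$ entries. Apply to these entries an estimator $\widehat T$ with worst-case risk $R$. The Lipschitz property, \eqref{eq:normalize} and \eqref{eq:close} give
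\[
\E\big[\dist(\widehat T,T(D_h));\,\mathcal G_h\big]\le R+\ve+3\ve .
\]
Use the triangle inequality on $\mathcal G_0\cap\mathcal G_1$, and use $\dist(T(D_0),T(D_1))\le1$ elsewhere. This yields
\[
\E\dist(T(\hD_y),T(D))\le2R+13\ve .
\]
Take the supremum over $D$ and the infimum over estimators.\qed

\subsection{Proof of Theorem~\ref{thm:main}(a) for $\alpha>1/2$, and of (b)}\label{sec:easy}

\paragraph{Part (a).}
Put $\theta=m(1-\alpha)/\alpha\le2m\log(1/\alpha)$. For any $D'$, P\'olya's urn is an $\alpha$-Dobrushin sample from $D'$. It is also, conditionally, an i.i.d.\ sample from $Q\sim\Dir(\theta D')$. Comparing an estimator with both targets gives
\begin{equation}\label{eq:dir}
\E_{Q\sim\Dir(\theta D')}\dist(T(Q),T(D'))\le2R_\alpha(m).
\end{equation}
By \citet{Seth}, $\Dir(\theta D')$ is the law of $\sum_{k\ge1}v_k\delta_{x_k}$. Here the $x_k$ are i.i.d.\ from $D'$. The random probability vector $v$ is independent of them, its law depends only on $\theta$, and $\E v_k=\theta^{k-1}/(1+\theta)^k$.

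Let $y\sim D^n$, and let $J_1,J_2,\dots$ be i.i.d.\ uniform in $[n]$. Set $x_k=y_{J_k}$ if the index $J_k$ has not appeared before, and otherwise draw $x_k$ afresh from $D$. Then $Q=\sum_kv_k\delta_{x_k}$ has law $\Dir(\theta D)$. Given $y$, the measure $Q'=\sum_kv_k\delta_{y_{J_k}}$ has law $\Dir(\theta\hD_y)$. Moreover,
\[
\E\,\TV(Q,Q')\le\sum_k\frac{k-1}{n}\,\E v_k=\frac\theta n\le\ve.
\]
Applying \eqref{eq:dir} to $D$ and to $\hD_y$ gives $\Pi_0(n)\le4R_\alpha(m)+\ve$.\qed

\paragraph{Part (b).}
Take $z,y,x$ as in Lemma~\ref{lem:basic}(iv). Given $z$, the sample $y$ is i.i.d.\ from $\hD_z$. Therefore
\begin{align*}
\E\dist(T(\hD_z),T(D))&\le\E\dist(T(\hD_z),T(\hD_y))+\E\,\TV(\hD_y,\hD_x)+\E\dist(T(\hD_x),T(D))\\
&\le2\Pi_0(n)+\frac{n}{(1-\alpha)m}\le2\Pi_0(n)+\ve.\tag*{\qedsymbol}
\end{align*}

\subsection{Proof of Theorem~\ref{thm:main}(c)}\label{sec:upper}

For $k\ge1$, let
\[
H_k(z)=\#\{a:N_a\ge k\},\qquad h_k(D)=\sum_a\Pr[\Poi(mD(a))\ge k].
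\]
The estimator chooses $D'\in\Delta(Z)$ minimizing $\|H(z)-h(D')\|_1$ and outputs $T(D')$. We first show that the fit is good. Next, a good fit determines the sorted masses above a threshold $\tau$. Finally, those masses determine $T$.

\begin{lemma}\label{lem:fit}
$\E\|h(D')-h(D)\|_1\le Cm(\alpha+m^{-1/4})$.
\end{lemma}

\begin{proof}
By the choice of $D'$, the left side is at most $2\,\E\|H(z)-h(D)\|_1$. Adding or deleting a point moves $H$ by $1$ in $\ell_1$. By Lemma~\ref{lem:basic}(iii), replacing $z$ by an i.i.d.\ sample of size $\Poi(m)$ changes $\E\|H-h(D)\|_1$ by at most $2\alpha m+\sqrt m$. After this replacement the $N_a$ are independent Poisson variables and $\E H_k=h_k$.

Let $K=\lceil\sqrt m\rceil$. Since $\Var H_k\le h_k$ and $\sum_kh_k=m$, we get $\sum_{k\le K}\E|H_k-h_k|\le\sqrt{Km}$. For the other terms, let $N'_a$ be an independent copy of $N_a$. Then
\[
\sum_{k>K}\E|H_k-h_k|\le\sum_a\E\big|\max(N_a,K)-\max(N'_a,K)\big|.
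\]
Write $\lambda=mD(a)$. If $\lambda\ge K/2$, the summand is at most $\sqrt{2\lambda}\le2\lambda/\sqrt K$. Otherwise it is at most $2\,\E(N_a-K)_+\le\lambda/(2(K-\lambda))\le\lambda/K$. The sum is thus at most $2m/\sqrt K$.
\end{proof}

\begin{lemma}[Poisson Deconvolution]\label{lem:deconv}
Let $L\ge1$ and $b\ge1/L$. Let $f:[0,\infty)\to\mathbb R$ be $1$-Lipschitz and vanish on $[0,b]$. There is a function $g$ on the nonnegative integers, with $g(0)=0$ and $|g(k+1)-g(k)|\le e^{C_0L}$, such that
\[
|\E g(\Poi(\lambda))-f(\lambda)|\le C\lambda/\sqrt{bL}\qquad\text{for all }\lambda\ge0.
\]
\end{lemma}

\begin{proof}
We reduce to Gaussian deconvolution in the plane. Let $\xi\sim\mathcal N(0,I_2/2)$, and let $\Gamma_j$ be a sum of $j$ independent standard exponential variables. By the Poisson representation of the noncentral chi-square law, $|x+\xi|^2$ is distributed as $\Gamma_{N+1}$ with $N\sim\Poi(|x|^2)$.

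Put $F(x)=f(|x|^2)$ on $\mathbb R^2$, so that $|\nabla F(x)|\le2|x|$ almost everywhere. Fix a real radial Schwartz function $\varphi$ with integral $1$ whose Fourier transform is supported in the unit disc. Let $\varphi_L(x)=L\varphi(\sqrt Lx)$. Define $\psi$ by $\widehat\psi(\omega)=\widehat\varphi(\omega/\sqrt L)e^{|\omega|^2/4}$, so that $\psi$ convolved with the law of $\xi$ equals $\varphi_L$. Write
\[
(F*\varphi_L)(x)=f_1(|x|^2),\qquad(F*\psi)(x)=f_2(|x|^2),\qquad g(k)=\E f_2(\Gamma_{k+1})-f_1(0).
\]
Then $\E g(\Poi(\lambda))=f_1(\lambda)-f_1(0)$. In particular, $g(0)=0$.

We first bound the increments of $g$. The function $\widehat\psi$ is supported in $|\omega|\le\sqrt L$, and its derivatives of order at most four are bounded by $e^{CL}$. Fourier inversion gives $|\psi(y)|+|\nabla\psi(y)|\le e^{C'L}(1+|y|)^{-4}$. Hence
\[
B:=\int(1+|y|)\big(|\psi(y)|+|\nabla\psi(y)|\big)\,dy\le e^{C_0L}.
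\]
For $|x|\ge1$, the bound on $\nabla F$ gives $|\nabla(F*\psi)(x)|\le2B|x|$. The same holds for $|x|\le1$, because the gradient vanishes at $0$ and the Hessian $\nabla F*\nabla\psi$ has norm at most $2B$ on the unit disc. So $f_2$ is $B$-Lipschitz. Since $\Gamma_{k+2}-\Gamma_{k+1}$ is positive with mean one, $g$ is $B$-Lipschitz too.

Now we bound the error. For $\lambda=|x|^2$,
\[
|f_1(\lambda)-f(\lambda)|\le\int(2|x||y|+|y|^2)\,|\varphi_L(y)|\,dy\le C\big(\sqrt{\lambda/L}+1/L\big).
\]
Using this at $\lambda$ and at $0$ proves the claim for $\lambda\ge b/4$. If $|x|<\sqrt b/2$, then $\nabla F(x-y)$ vanishes unless $|y|\ge\sqrt b/2$, and in that case it has norm at most $4|y|$. On this disc the Hessian of $F*\varphi_L$ therefore has norm at most
\[
4\int_{|y|\ge\sqrt b/2}|y|\,|\nabla\varphi_L(y)|\,dy=4\int_{|y|\ge\sqrt{bL}/2}|y|\,|\nabla\varphi(y)|\,dy\le\frac C{\sqrt{bL}}.
\]
The gradient of $F*\varphi_L$ vanishes at $0$. So $|f_1(\lambda)-f_1(0)|\le C\lambda/\sqrt{bL}$ for $\lambda<b/4$, where $f(\lambda)=0$.
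\end{proof}

Write $D_{(1)}\ge D_{(2)}\ge\cdots$ for the sorted masses of $D$, and define
\[
W_\tau(D,D')=\sum_i\big|(D_{(i)}-\tau)_+-(D'_{(i)}-\tau)_+\big|
=\int_\tau^\infty\big|\#\{a:D(a)>t\}-\#\{a:D'(a)>t\}\big|\,dt.
\]

\begin{lemma}\label{lem:sorted}
If $T$ is Lipschitz and symmetric, then for all $D,D'$,
\[
\dist(T(D),T(D'))\le2\Pi_0(n)+2W_\tau(D,D')+4n\tau.
\]
\end{lemma}

\begin{proof}
Relabel so that both distributions are sorted in the same order, and write $W=W_\tau(D,D')$. Call $a$ \emph{heavy} if $\max(D(a),D'(a))\ge2\tau$, and \emph{light} otherwise. For heavy $a$,
\[
|D(a)-D'(a)|\le2\big|(D(a)-\tau)_+-(D'(a)-\tau)_+\big|.
\]
After all light symbols are merged into one, the two distributions are therefore within $2W$ in total variation. Couple $x\sim D^n$ and $x'\sim(D')^n$ so that, after merging, each coordinate disagrees with probability at most $2W$.

Call an index $i$ \emph{good} if $x_i=x'_i$ is heavy, or if $x_i$ and $x'_i$ are both light and each occurs once in its own sample. An index fails to be good with probability at most $2W+4n\tau$. Some permutation of the light symbols sends $x_i$ to $x'_i$ at all good light indices. Symmetry and the Lipschitz property give $\E\dist(T(\hD_x),T(\hD_{x'}))\le2W+4n\tau$. Adding the two plug-in errors proves the lemma.
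\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\ell=\min\{\log(1/\alpha),\log(2n)\}$ and $C_1=32\max(1,C_0)$. Suppose first that $\ell\le C_1\log(1/\ve)$. Then $\ell\le2C_1(1-\alpha)/\ve$. For $\alpha\le1/2$ this is immediate, and for $\alpha>1/2$ it follows from $\log(1/\alpha)\le2(1-\alpha)$. So part (b) applies when $C$ is large.

Otherwise set $L=\ell/(16C_0)\ge1$, $\tau=\ve/n$ and $b=m\tau$. The hypothesis, with $C$ large, gives $bL\ge\ve^{-2}$ and $m\ge\sqrt{2n}\ge e^{\ell/2}$. Hence
\begin{equation}\label{eq:small}
e^{C_0L}(\alpha+m^{-1/4})\le2e^{\ell/16-\ell/8}\le2\ve .
\end{equation}
By the integral formula for $W_\tau$, there is a $1$-Lipschitz $f$ vanishing on $[0,b]$ such that
\[
mW_\tau(D,D')=\sum_af(mD(a))-\sum_af(mD'(a)).
\]
Take $g$ from Lemma~\ref{lem:deconv}. We have $\sum_a\E g(\Poi(mD(a)))=\sum_{k\ge1}(g(k)-g(k-1))h_k(D)$, and likewise for $D'$. Thus, for every value of $D'$,
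\[
mW_\tau(D,D')\le e^{C_0L}\|h(D)-h(D')\|_1+O(\ve m).
\]
Lemma~\ref{lem:fit} and \eqref{eq:small} give $\E W_\tau(D,D')=O(\ve)$. Lemma~\ref{lem:sorted} completes the proof.
\end{proof}

\section{Comparison to Testing from Independent Samples}\label{sec:testing}

By Lemma~\ref{lem:basic}(iv), $n$ random entries of a Dobrushin sample are within $n^2/((1-\alpha)m)$ of an i.i.d.\ sample in total variation. Any task that is solved with $n$ independent samples can therefore be solved with $O(n^2/(1-\alpha))$ dependent ones, at a small constant cost in confidence. The next theorem shows that uniformity testing attains this gap for fixed $\ve$ and all $\alpha\ge1/2$. For $q^{-1/2}\le\alpha\le1/2$, it also shows that the factor $1/\alpha$ in Theorem~\ref{thm:plugin}(b) has the right order.

\subsection{Example: The Sample Complexity of Uniformity Testing}

\begin{theorem}\label{thm:unif}
Let $q\ge2$, $0\le\alpha<1$ and $0<\ve\le1/200$. The least sample size of an $(\ve,\alpha)$-tester for the uniform distribution $U$ on $q$ symbols is, up to universal constant factors,
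\[
\frac1{\ve^2}\Big(\sqrt q+\frac{\alpha}{1-\alpha}\,q\Big).
\]
\end{theorem}

Write $\alpha'=\alpha/(1-\alpha)$. The upper bound rests on an estimate of the bias that dependence causes in a function of one count.

\begin{lemma}\label{lem:count}
Let $z$ be an $\alpha$-Dobrushin sample from $D$ of size $m\ge3$, and let $p=D(a)$. If $g$ is $B$-Lipschitz on the nonnegative integers, then
\[
|\E g(N_a)-\E g(\Bin(m,p))|\le C\alpha'B\min\{mp,\sqrt{mp}\}.
\]
\end{lemma}

\begin{proof}
We may assume $0<p<1$. Let $X_i=\mathbf 1\{z_i=a\}$. Independently for each $i$, let $Y_i$ equal $X_i$ with probability $t$, and a fresh Bernoulli$(p)$ variable otherwise. Put $\Psi(t)=\E g(\sum_iY_i)$ and $g_1(k)=g(k+1)-g(k)$. Then
\[
\Psi'(t)=\sum_i\E[(X_i-p)u_i(z)]=p(1-p)\sum_i\big(\E[u_i\mid X_i=1]-\E[u_i\mid X_i=0]\big),
\]
where $u_i(z)=\E[g_1(\sum_{j\ne i}Y_j)\mid z]$ does not depend on $z_i$.

Given $z$, the sum $Y=\sum_{k\ne i,j}Y_k$ has independent Bernoulli terms and variance $s^2\ge(m-2)(1-t)p(1-p)$. Such a sum is unimodal with largest atom at most $C/s$, so $\TV(Y,Y+1)\le\min\{1,C/s\}$. Changing $z_j$ changes $u_i$ by at most $2B\,\TV(Y,Y+1)$. Apply Lemma~\ref{lem:basic}(ii) with $I=\{i\}$, and use $\sum_{i,j}G_{ji}\le\alpha'm$. With $v=mp(1-p)$, this gives
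\[
|\Psi'(t)|\le C\alpha'Bv\min\{1,((1-t)v)^{-1/2}\}.
\]
Integrate over $0\le t\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
\emph{Lower bound.} Independent samples already require $\Omega(\sqrt q/\ve^2)$ \citep{Pan}. For the second term, set $s=(200\ve)^{-2}\ge1$ and $\theta=sq$, and draw $Q\sim\Dir(\theta U)$. Each $qQ(a)$ has a log-concave density and variance $(q-1)/(sq+1)\ge1/(3s)$. A log-concave density is at most the reciprocal of its standard deviation. Hence
\[
\Pr[|qQ(a)-1|\le4\ve]\le8\ve\sqrt{3s}\le1/10.
\]
By Markov's inequality, with probability at least $4/5$ this event holds for fewer than half of the symbols. In that case $\TV(Q,U)>\ve$. So a tester accepts $z\sim Q^m$ with overall probability at most $1/5+1/3<2/3$. If $m\le\alpha'\theta$, then $z$ is an $\alpha$-Dobrushin sample from $U$, which is a contradiction. Thus $m>\alpha'q/(200\ve)^2$.

\emph{Upper bound.} Let $m\ge C_2(\sqrt q+\alpha'q)/\ve^2$ with $C_2$ large. Theorem~\ref{thm:poincare} gives $\Var N_a\le mD(a)/(1-\alpha)$, and so $\E\,\TV(\hD_z,D)\le\sqrt{q/((1-\alpha)m)}$. For $\alpha>1/2$ this is less than $\ve/6$, and it suffices to compare $\TV(\hD_z,U)$ with $\ve/2$.

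Now let $\alpha\le1/2$, so that $\alpha'\le1$. Put $\lambda=m/q$ and
\[
S=m\,\TV(\hD_z,U)=\sum_a(\lambda-N_a)_+ .
\]
Let $s(D)$ be the mean of $S$ for an i.i.d.\ sample from $D$. The expectation gap lemma of \citet{DGPP} states that, for $m\ge6$ and $\TV(D,U)\ge\ve$,
\[
s(D)-s(U)\ge\gamma:=c\,m\min\{\ve^2\lambda^2,\ \ve^2\sqrt\lambda,\ \ve\}.
\]
We reject when $S\ge s(U)+\gamma/2$. Lemma~\ref{lem:count} with $B=\min\{1,\lambda\}$, summed over $a$, gives
\[
|\E S-s(D)|\le C\alpha'q\min\{\lambda^2,\sqrt\lambda\}.
\]
The ratio of this bound to $\gamma$ is $O(\alpha'/(\ve^2\lambda))$ for $\lambda\le\ve^{-2}$, and $O(\alpha'/(\ve\sqrt\lambda))$ otherwise. Since $\ve^2\lambda\ge C_2\alpha'$ and $\alpha'\le1$, it is at most $1/4$. Under either hypothesis, $\E S$ is thus on the correct side of the threshold, at some distance $x\ge\gamma/4$. By Chebyshev's inequality, it remains to show $\Var S\le x^2/3$.

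If $\lambda>1$, Theorem~\ref{thm:poincare} gives $\Var S\le2m$. Also $\gamma^2/m=c^2\min\{\ve^4m^2/q,\ \ve^2m\}\ge c^2C_2$, which is enough.

If $\lambda\le1$, then $S=\lambda(q-m+V)$, where $V=\sum_a(N_a-1)_+$. Given $z_{-i}$, the variable $V$ is a constant plus the indicator that $z_i$ occurs in $z_{-i}$. At most $2V$ indices have this property. So Theorem~\ref{thm:poincare} gives $\Var V\le4\,\E V$. For i.i.d.\ uniform samples, the mean of $V$ is at most $m^2/q$. Since $\E S-s(U)\le\gamma/2+x\le3x$, we get $\E V\le m^2/q+3x/\lambda$. Using $x/\lambda\ge c\ve^2m^2/(4q)$,
\[
\frac{\Var S}{x^2}\le\frac{4\lambda^2m^2}{qx^2}+\frac{12\lambda}{x}\le\frac{Cq}{\ve^4m^2}\le\frac13 .\qedhere
\]
\end{proof}

\appendix
\section{Omitted Details from Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We couple Gibbs samplers, as \citet{DDDJ} do. Fix a nonempty $J\subseteq[m]$ and a configuration $x$ on $J^c$. Consider the chain on $Z^J$ that picks a uniform $i\in J$ and resamples it from $\kappa_i$, keeping $x$ fixed. Choose a stationary law $\pi_x$. If $x$ has positive probability, choose the law of $z_J$ given $z_{J^c}=x$.

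For two configurations $x,x'$, start the chains from $\pi_x\otimes\pi_{x'}$. Update the same site in both, with an optimal coupling. A limit point of the time averages is a stationary coupling of $\pi_x$ and $\pi_{x'}$. Let $d_i$ be its disagreement probability at $i\in J$, and put $d_j=\mathbf 1\{x_j\ne x'_j\}$ for $j\notin J$. Stationarity gives $d_i\le\sum_jA_{ij}d_j$ for $i\in J$. Hence
\[
d_J\le B\,d_{J^c},\qquad B=(\mathrm{Id}-A_{JJ})^{-1}A_{JJ^c}.
\]
Expanding the inverse shows that $B_{ij}\le G_{ij}$. Taking $J=I^c$ proves (ii).

Since $A_{JJ^c}\mathbf 1\le\alpha\mathbf 1-A_{JJ}\mathbf 1\le\alpha(\mathrm{Id}-A_{JJ})\mathbf 1$, the rows of $B$ sum to at most $\alpha$. For $i\in I$, take $J=I^c\cup\{i\}$ and use the $i$th marginal of $\pi_x$ as the conditional kernel of $z_I$ at site $i$. The influence of $j$ on this kernel is at most $B_{ij}$. This proves (i).

Any two values of $\kappa_i$ are within $\alpha$ in total variation. Both $D$ and the law of $z_i$ given $z_1,\dots,z_{i-1}$ are averages of such values. Coupling these two laws optimally at each step proves (iii).

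For (iv), condition on the indices. By (ii) and averaging, the law of $y_k$ given $y_1,\dots,y_{k-1}$ is within $\sum_{l<k}(\mathrm{Id}+G)_{J_kJ_l}$ of $D$. This also holds when $J_k$ repeats an earlier index, since the sum is then at least one. Couple $y_k$ optimally with a draw $x_k$ from $D$ at each step. Each term of the sum has mean at most $1/((1-\alpha)m)$, which proves (iv).
\end{proof}

\end{document}
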